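# SHARP CONDITIONS ON DISTANCE-BASED PENALTIES IN THE LAGRANGIAN-PENALIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian-penalization algorithm of Frankel and Peypouquet enforces a constraint $Ax\in\mathcal C$ through a penalty with a self-tuned weight. Its convergence theory requires a saddle point, and so in general an exact penalty. We determine how far this can be relaxed for penalties $\theta(d(\cdot,\mathcal C))$, with $\theta$ convex and Lipschitz, when the proximal steps are error-free. Consider a solvable convex problem in Hilbert space whose objective has an $\alpha$-Hölder gradient, with $A$ onto or $\mathcal C$ a finite-dimensional polyhedron. We prove that the primal iterates converge weakly to a solution if $\int_0^1t^{1+\alpha}\theta(t)^{-2}dt<\infty$, even when no saddle point exists. If the integral is infinite, there are planar problems of this class on which they diverge from every starting point. Thus, for Lipschitz gradients and $\theta(t)=t^q$ near $0$, convergence is guaranteed if and only if $q<3/2$. For $C^1$ objectives, and for Lipschitz monotone variational inequalities, every nonexact $\theta$ fails on some solvable problem.

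*Key words.* Convex optimization, proximal methods, exact penalty, saddle points, counterexamples.

## Introduction

Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, and let $\mathcal C\subset Y$ be nonempty, closed and convex. For a convex function $f$ and a maximal monotone operator $\mathcal M$ on $X$, we study the problems

$$(\mathcal P)\quad \min\{f(x):Ax\in\mathcal C\}\qquad\text{and}\qquad(\mathcal{VI})\quad 0\in\mathcal Mx+A^*N_{\mathcal C}(Ax).$$

The solution set of $(\mathcal P)$ is written $S$.

Frankel and Peypouquet [11] express the constraint as $Ax=y$, $P(y)=0$, where $P\ge0$ is a convex penalty, and apply the predictor-corrector scheme of Chen and Teboulle [8]. The multiplier $\nu^k$ of the second equation acts as a penalty parameter, which grows at each step in proportion to $P(y^k)$. They prove weak convergence provided that this reformulation has a saddle point.

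That hypothesis is largely a condition on the penalty. Take $P=\theta(d(\cdot,\mathcal C))$. There are two cases (compare [6]).

**1. Exact penalties: $\theta'(0)>0$.** Every solution of $(\mathcal{VI})$ extends to a saddle point, and the results of [11] apply. □

**2. Nonexact penalties: $\theta'(0)=0$.** This case contains all the differentiable penalties of this form. Now $\partial P=\{0\}$ on $\mathcal C$, so no saddle point exists unless $\mathcal M$ has a feasible zero. The algorithm is still well defined, and one may hope that $x^k$ converges while $\nu^k\to+\infty$. □

We determine when this hope is justified. For $0<\alpha\le1$ set

$$I_\alpha(\theta)=\int_0^1\frac{t^{1+\alpha}}{\theta(t)^2}\,dt .$$

In each row below, the condition is necessary and sufficient for $(x^k)$ to converge weakly to a solution on every problem of the class for which $(\mathcal{VI})$ is solvable.

| Class of problems | Condition | For $\theta(t)=t^q$ near $0$ |
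|---|---|---|
| $\nabla f$ $\alpha$-Hölder; $A$ onto, or $\mathcal C$ a polyhedron and $\dim Y<\infty$ | $I_\alpha(\theta)<\infty$ | $q<1+\alpha/2$ |
| $\nabla f$ Lipschitz, or $f$ of class $C^\infty$; same constraints | $I_1(\theta)<\infty$ | $q<3/2$ |
| $f$ of class $C^1$ | $\theta'(0)>0$ | $q=1$ |
| $\mathcal M$ Lipschitz; $\dim Y<\infty$ | $\theta'(0)>0$ | $q=1$ |

Sufficiency in the last two rows is due to [11], and the rest is proved here. Each counterexample has at most three variables and one linear inequality constraint, and it defeats all starting points and all admissible step sizes at once. In particular, a penalty that is quadratic near $\mathcal C$ can fail on a smooth planar problem.

The exponent has a heuristic explanation. If $\theta(t)=t^q$, the update of $\nu^k$ keeps the iterates at distance about $r_k=k^{-1/(2q-1)}$ from the feasible set. At that distance an $\alpha$-Hölder gradient can push them along $S$ with a force of order $r_k^{1+\alpha}$. These forces are summable precisely when $q<1+\alpha/2$.

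Two lines of earlier work are close to ours.

**1. Penalization with prescribed parameters.** Attouch and Czarnecki [3] and Attouch, Czarnecki and Peypouquet [4] obtain convergence when the parameters grow fast enough to satisfy a summability condition. The self-tuned parameters are too slow for it (Remark 5). We compare the iterates with a reference point that moves along a path of finite length, an idea that goes back to Attouch and Cominetti [2] and Baillon and Cominetti [5]. Oscillating central paths were constructed in [12, 7], and Theorem 6(ii) is in the same spirit. □

**2. Multiplier methods without saddle points.** Results on values, residuals and cluster points are given in [14, 1, 9]. Dolgopolik [10] treats, among others, a method with a distance-based penalty whose parameter is updated by the constraint violation. The paper [15] computes asymptotics for a class of degenerate problems. To our knowledge, these works do not characterize the penalties for which the whole primal sequence converges. □

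Section 1 recalls the algorithm and its basic estimate. Section 2 proves convergence when $I_\alpha(\theta)$ is finite, and Section 3 proves divergence when it is infinite. Section 4 deals with Lipschitz operators and $C^1$ objectives.

## 1. Preliminaries

Throughout, $\theta:[0,\infty)\to[0,\infty)$ is convex and $l$-Lipschitz and vanishes exactly at $0$, and $P=\theta(d(\cdot,\mathcal C))$. The function $\varphi(t)=t/\theta(t)$ is nonincreasing and at least $1/l$. It tends to $+\infty$ at $0$ if and only if $\theta'(0)=0$. We have $I_\alpha(\theta)=\int_0^1t^{\alpha-1}\varphi(t)^2dt$, and

$$t\le\varphi(\rho)\,\theta(t)\qquad\text{whenever }t\ge\rho>0.\tag{1}$$

From now on $\mathcal M:X\to X$ is monotone and continuous. For problem $(\mathcal P)$ we take $\mathcal M=\nabla f$. With error-free steps, the algorithm of [11] reads

$$\begin{aligned}
(\mathbf{A1})\quad&\tilde\mu^k=\mu^{k-1}+\lambda_k(Ax^{k-1}-y^{k-1}),&&\tilde\nu^k=\nu^{k-1}+\lambda_kP(y^{k-1}),\\
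(\mathbf{A2})\quad&x^k=x^{k-1}-\lambda_k(\mathcal Mx^k+A^*\tilde\mu^k),&&y^k\in y^{k-1}+\lambda_k(\tilde\mu^k-\tilde\nu^k\partial P(y^k)),\\
(\mathbf{A3})\quad&\mu^k=\mu^{k-1}+\lambda_k(Ax^k-y^k),&&\nu^k=\nu^{k-1}+\lambda_kP(y^k).
\end{aligned}$$

A *run* is a sequence generated in this way from any $(x^0,y^0,\mu^0,\nu^0)$ with $\nu^0\ge0$, using any step sizes such that

$$0<\underline\lambda\le\lambda_k\le\overline\lambda<\min\Big\{\frac1{\sqrt2\|A\|},\frac1{\sqrt{2+l^2}}\Big\}.\tag{2}$$

This bound is printed with a maximum in [11], but the proofs there use the minimum.

A *saddle point* is a quadruple satisfying $\mathcal Mx+A^*\mu=0$, $\mu\in\nu\,\partial P(y)$ and $Ax=y\in\mathcal C$. By [11, Theorems 1 and 7], if one exists, and if $\mathcal M=\nabla f$ or $\dim Y<\infty$, then every run converges weakly to a saddle point. When $\theta'(0)>0$, a solution of $(\mathcal{VI})$ with multiplier $\mu$ gives a saddle point with $\nu=|\mu|/\theta'(0)$.

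Write $u^k=(x^k,y^k,\mu^k)$, with the product norm, and $d_k=d(y^k,\mathcal C)$. For $x\in X$ and $\mu\in Y$ define

$$B_k(x,\mu)=\langle\mathcal Mx^k,x^k-x\rangle+\langle\mu,Ax^k-y^k\rangle+\tilde\nu^k\big(P(y^k)-P(Ax)\big).$$

If $\mathcal M=\nabla f$, the first term is at least $f(x^k)-f(x)$. The following is the computation of [11, Lemmas 2 and 8], carried out at a point that need not be feasible.

**Lemma 1.** *For each run there is $c>0$ such that, for all $k\ge1$ and all $u=(x,Ax,\mu)$,*

$$|u^k-u|^2-|u^{k-1}-u|^2+c|u^k-u^{k-1}|^2+2\lambda_kB_k(x,\mu)\le0,\tag{3}$$

$$|u^k-u|^2-|u^{k-1}-u|^2+(\nu^k)^2-(\nu^{k-1})^2+2\lambda_k\big[B_k(x,\mu)-\tilde\nu^kP(y^k)\big]\le0.\tag{4}$$

*Proof.* Put $y=Ax$, $\Delta x=x^k-x^{k-1}$ and $\Delta y=y^k-y^{k-1}$. Steps (A2) and (A3) give

$$\begin{aligned}
|x^k-x|^2-|x^{k-1}-x|^2+|\Delta x|^2&=-2\lambda_k\langle\mathcal Mx^k+A^*\tilde\mu^k,x^k-x\rangle,\\
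|y^k-y|^2-|y^{k-1}-y|^2+|\Delta y|^2&\le2\lambda_k\langle\tilde\mu^k,y^k-y\rangle-2\lambda_k\tilde\nu^k(P(y^k)-P(y)),\\
|\mu^k-\mu|^2-|\mu^{k-1}-\mu|^2+|\tilde\mu^k-\mu^{k-1}|^2&=2\lambda_k\langle\tilde\mu^k-\mu,Ax^k-y^k\rangle+|\tilde\mu^k-\mu^k|^2 .
\end{aligned}$$

Moreover, $|\tilde\mu^k-\mu^k|^2\le2\lambda_k^2(\|A\|^2|\Delta x|^2+|\Delta y|^2)$. Adding, we get (3) with

$$(1-2\lambda_k^2\|A\|^2)|\Delta x|^2+(1-2\lambda_k^2)|\Delta y|^2+|\tilde\mu^k-\mu^{k-1}|^2$$

in place of $c|u^k-u^{k-1}|^2$. By (2), this quantity is at least $c|u^k-u^{k-1}|^2$ for some $c>0$, which proves (3). It is also at least $\lambda_k^2l^2|\Delta y|^2\ge(\tilde\nu^k-\nu^k)^2$. Hence (4) follows from the identity

$$2\lambda_k\tilde\nu^kP(y^k)=(\nu^k)^2-(\nu^{k-1})^2+(\tilde\nu^k-\nu^{k-1})^2-(\tilde\nu^k-\nu^k)^2.\qquad\blacksquare$$

## 2. Convergence without saddle points

A *multiplier* of $(\mathcal P)$ is a vector $\mu^*\in N_{\mathcal C}(Ax^*)$ with $\nabla f(x^*)+A^*\mu^*=0$, where $x^*\in S$. The set of multipliers does not depend on $x^*$. If $S\neq\emptyset$, it is nonempty when $A$ is onto, and also when $\mathcal C$ is a polyhedron in a finite-dimensional space.

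**Theorem 2.** *Let $f:X\to\mathbf R$ be convex with a locally $\alpha$-Hölder gradient, and let $S\ne\emptyset$. Assume one of the following:*

(a) *some multiplier lies in the range of $A$ (for instance, $A$ is onto);*

(b) *$Y$ is finite-dimensional and $\mathcal C$ is a polyhedron.*

*If $I_\alpha(\theta)<\infty$, then in every run $(x^k)$ converges weakly to a point of $S$. If moreover $\theta'(0)=0$ and $\nabla f\ne0$ on $S$, then $\nu^k\to+\infty$.*

We work under these hypotheses for the rest of the section. Let $\mu^*$ be the multiplier given by (a), or the multiplier of least norm in case (b), and put $\kappa=|\mu^*|$. Fix $x^*\in S$ and write $y^*=Ax^*$ and $u^*=(x^*,y^*,\mu^*)$.

**Lemma 3.** *There are $e\in X$, $\bar\rho\in(0,1]$ and $L>0$ such that $\kappa\le2L\bar\rho^\alpha$ and, for $0\le\rho\le\bar\rho$,*

$$d(y^*+\rho Ae,\mathcal C)\le\rho,\qquad f(x^*+\rho e)\le f(x^*)-\kappa\rho+L\rho^{1+\alpha}.$$

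*Proof.* If $\kappa=0$, take $e=0$. Suppose $\kappa>0$. We claim that there is $v\perp\mu^*$ such that $\mu^*+v\in\operatorname{ran}A$ and $y^*+tv\in\mathcal C$ for small $t\ge0$.

In case (a), take $v=0$. In case (b), $\mu^*$ minimizes the norm on $N_{\mathcal C}(y^*)\cap(\mu^*+\ker A^*)$, an intersection of two polyhedra. The optimality condition is

$$-\mu^*\in\big(T_{\mathcal C}(y^*)\cap\{\mu^*\}^\perp\big)+\operatorname{ran}A,$$

where $T_{\mathcal C}$ denotes the tangent cone. This provides $v$.

Choose $e$ with $\kappa Ae=\mu^*+v$. The first inequality then holds for small $\rho$. Since $\langle\nabla f(x^*),e\rangle=-\kappa$, the second follows from the Hölder condition. Finally, enlarge $L$ so that $\kappa\le2L\bar\rho^\alpha$. ■

For $\nu\ge0$, let $\rho(\nu)$ be the unique minimizer on $[0,\infty)$ of

$$t\mapsto\nu\theta(t)-\kappa t+\frac{2L}{1+\alpha}t^{1+\alpha}.$$

The function $\rho(\cdot)$ is nonincreasing, and $\rho(0)\le\bar\rho$. Given a run, set $\rho_k=\rho(\nu^{k-1})$. This sequence is nonincreasing, and optimality gives

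$$\nu^{k-1}\big(\theta(t)-\theta(\rho_k)\big)\ge(\kappa-2L\rho_k^\alpha)(t-\rho_k)\qquad\text{for all }t\ge0.\tag{5}$$

Taking $t=0$, we obtain

$$\nu^{k-1}\le\kappa\,\varphi(\rho_k)\qquad\text{if }\rho_k>0.\tag{6}$$

Our reference point will be $x^*+\rho_ke$. The integral condition enters only through the next lemma.

**Lemma 4.** *There is a nonnegative summable sequence $(\delta_k)$ such that*

$$\rho_k^\alpha[2d_k-\rho_k]_++\theta(d_{k-1})\theta(\rho_k)\le\delta_k(1+d_k)\qquad\text{for all }k\ge2.$$

*Proof.* The left side vanishes if $\rho_k=0$. The other indices are divided among the sets

$$J_j=\{k\ge2:2^{-j-1}<\rho_k\le2^{-j}\},\qquad j\ge0,$$

each of which is an interval of integers. Put $\varphi_j=\varphi(2^{-j-2})$. Since $\varphi$ is monotone, $I_\alpha(\theta)<\infty$ implies $\sum_j2^{-j\alpha}\varphi_j^2<\infty$. By (6), $\nu^{k-1}\le\kappa\varphi_j$ for $k\in J_j$.

For the second term, $\lambda_{k-1}\theta(d_{k-1})=\nu^{k-1}-\nu^{k-2}$, so

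$$\underline\lambda\sum_{k\in J_j}\theta(d_{k-1})\theta(\rho_k)\le l\,2^{-j}\kappa\varphi_j\le\kappa l^2\,2^{-j\alpha}\varphi_j^2 .$$

For the first term, (1) gives $[2d_k-\rho_k]_+\le2\varphi_j\theta(d_k)$ on $J_j$. If $k+1$ also belongs to $J_j$, then $\nu^k\le\kappa\varphi_j$. Hence

$$\underline\lambda\sum_{k:\ k,\,k+1\in J_j}\rho_k^\alpha[2d_k-\rho_k]_+\le2\kappa\,2^{-j\alpha}\varphi_j^2 .$$

Both bounds are summable in $j$. At most one index of each $J_j$ remains. At that index the first term is at most $2^{1-j\alpha}d_k$, and the coefficients $2^{1-j\alpha}$ are summable too. ■

**Proof of Theorem 2.** Since $\mu^*$ is a multiplier,

$$f(x^k)+\langle\mu^*,Ax^k-y^k\rangle\ge f(x^*)-\langle\mu^*,y^k-y^*\rangle\ge f(x^*)-\kappa d_k.\tag{7}$$

Apply Lemma 3, then (5) with $t=d_k$, and recall that $\tilde\nu^k-\nu^{k-1}=\lambda_k\theta(d_{k-1})$. This gives

$$\begin{aligned}
B_k(x^*+\rho_ke,\mu^*)&\ge\kappa(\rho_k-d_k)-L\rho_k^{1+\alpha}+\tilde\nu^k\big(\theta(d_k)-\theta(\rho_k)\big)\\
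&\ge L\rho_k^\alpha(\rho_k-2d_k)-\lambda_k\theta(d_{k-1})\theta(\rho_k).
\end{aligned}$$

Let $\hat u^k=u^*+\rho_k(e,Ae,0)$ and $a_k=|u^k-\hat u^k|$. Then $d_k\le a_k+1$, and $\sum|\hat u^k-\hat u^{k-1}|<\infty$ because $(\rho_k)$ is monotone. By (3) at $u=\hat u^k$ and Lemma 4, there is a nonnegative summable sequence $(\eta_k)$ such that, for $k\ge2$,

$$a_k^2+c|u^k-u^{k-1}|^2+2L\underline\lambda\,\rho_k^\alpha[\rho_k-2d_k]_+\le(a_{k-1}+\eta_k)^2+\eta_k(1+a_k).$$

Summing, we see that $m_K=\max_{1\le k\le K}a_k$ satisfies $m_K^2\le C(1+m_K)$ with $C$ independent of $K$. So $(a_k)$ is bounded, and the right side above equals $a_{k-1}^2$ plus a summable term. Therefore $(a_k)$ converges, $u^k-u^{k-1}\to0$, and $\rho_k^\alpha[\rho_k-2d_k]_+\to0$. By (A3), $Ax^k-y^k\to0$.

Next we show that $\rho_k\to0$. If $\nu^k\to\infty$, this follows from (6). Otherwise $\sum\theta(d_k)<\infty$, so $d_k\to0$, and it follows from $\rho_k^\alpha[\rho_k-2d_k]_+\to0$. We conclude that $\lim|u^k-u^*|$ exists. This is true for every $x^*\in S$, with the same $\mu^*$.

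Inequality (3) at $u=u^*$ now yields

$$\limsup_{k\to\infty}\big[f(x^k)+\tilde\nu^k\theta(d_k)\big]\le f(x^*).$$

Since $(f(x^k))$ is bounded below, $d_k\to0$ also when $\nu^k\to\infty$. By weak lower semicontinuity, every weak cluster point of $(x^k)$ is feasible and optimal.

We finish as in Opial [13]. Let $x'$ and $x''$ be two weak cluster points, and put $z=x'-x''$. Subtracting the squared distances from $u^k$ to $(x',Ax',\mu^*)$ and $(x'',Ax'',\mu^*)$ shows that $\langle x^k,z\rangle+\langle y^k,Az\rangle$ converges. Its limits along the two subsequences differ by $|z|^2+|Az|^2$, so $z=0$.

Finally, if $\theta'(0)=0$ and $\nabla f(x^*)\neq0$, then $\kappa>0$ and $\rho(\nu)>0$ for every $\nu$. Thus $\rho_k\to0$ forces $\nu^k\to\infty$. ■

**Remark 5.** Let $A$ be the identity, let $\mu^*\ne0$, and let $\theta(t)=t^q$ near $0$ with $1<q<1+\alpha/2$. The summability condition of [4], written for the parameters $\tilde\nu^k$, is $\sum(\tilde\nu^k)^{-1/(q-1)}<\infty$. It never holds here. Indeed, (4), (7) and Hölder's inequality give

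$$(\nu^K)^2\le C+2\kappa\sum_{k\le K}\lambda_kd_k\le C'+C'K^{1-1/q}(\nu^K)^{1/q}.$$

So $\tilde\nu^k=O(k^{(q-1)/(2q-1)})$, and the series diverges.

## 3. Divergence when $I_\alpha(\theta)=\infty$

All our examples use the same constraint:

$$X=\mathbf R^n,\qquad Y=\mathbf R,\qquad Ax=r,\qquad\mathcal C=(-\infty,0].\tag{8}$$

Here $r$ is the first coordinate of $x$, so $P(y)=\theta([y]_+)$. The last coordinate of $x$ is called $s$, and $e_1$ is the first basis vector.

Put $p=1+\alpha$. Fix a convex $C^\infty$ function $H:[0,\infty)\to\mathbf R$ that is constant near $0$ and satisfies $H(t)=t$ for $t\ge1$, such as a mollification of $\max\{1/2,t\}$.

**Theorem 6.** *Let $I_\alpha(\theta)=\infty$, and consider the constraint (8) with $n=2$.*

(i) *The convex function*
$$f(r,s)=H\big((|r|^p+|s|^p)^{1/p}\big)-r-s$$
*has an $\alpha$-Hölder gradient, and it is $C^\infty$ if $\alpha=1$. Problem $(\mathcal P)$ has solutions, but $s^k\to+\infty$ in every run.*

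(ii) *There is a coercive convex $f$ with an $\alpha$-Hölder gradient such that $S=\{0\}\times[-1,1]$ and, in every run, the set of cluster points of $(x^k)$ is the whole of $S$.*

The hypothesis implies $\theta'(0)=0$. The key estimate says that the iterates must accumulate a large total infeasibility in order to raise the penalty parameter.

**Lemma 7.** *Let $\theta'(0)=0$ and consider a run for (8). Suppose that there is $\bar x\in\ker A$ such that, for all sufficiently small $\rho>0$ and all $k\ge1$,*

$$\langle\mathcal Mx^k,x^k-\bar x-\rho e_1\rangle\ge\tfrac34\rho-r^k.\tag{9}$$

*Then $\nu^k\to\infty$. Moreover, there are $\gamma,R>0$ such that for every sufficiently small $\rho>0$ some index $K$ satisfies*

$$\sum_{k=1}^K\lambda_k\Big(r^k-\frac\rho4\Big)\ge\gamma\,\varphi(\rho)^2+|x^K|-R.\tag{10}$$

*Proof.* Suppose that $\tilde\nu^k\le\varphi(\rho)/2$ for $1\le k\le K$, so that $\tilde\nu^kP(\rho)\le\rho/2$ for these $k$. Sum (4) at $u=(\bar x+\rho e_1,\rho,0)$, and use (9) together with $\frac12|u^K-u|^2\ge|u^K|-|u|-\frac12$. We obtain

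$$\sum_{k=1}^K\lambda_k\Big(r^k-\frac\rho4\Big)\ge\frac12(\nu^K)^2+|u^K|-R,\tag{11}$$

where $R$ is independent of $K$ and of small $\rho$. Note also that

$$\nu^k\le\tilde\nu^{k+1}\le(1+\overline\lambda/\underline\lambda)\,\nu^k\qquad\text{for }k\ge1.\tag{12}$$

Assume that $(\nu^k)$ is bounded. Since $\varphi(\rho)\to\infty$ as $\rho\to0$, there is $\rho>0$ for which (11) holds for all $K$. By (A3), $\sum_{k\le K}\lambda_k(r^k-y^k)=\mu^K-\mu^0$. Hence the sums $\sum_{k\le K}\lambda_k(y^k-\rho/4)$ are bounded below. But $\sum P(y^k)<\infty$ gives $\limsup y^k\le0$, a contradiction. So $\nu^k\to\infty$.

For small $\rho$, let $K\ge1$ be the first index with $\tilde\nu^{K+1}>\varphi(\rho)/2$. Then (11) and (12) give (10). ■

**Lemma 8.** *Let $\theta'(0)=0$. Let $h:\mathbf R^2\to[0,\infty)$ be convex and $C^1$, with a zero on the line $r=0$. For $f(x)=h(x)-r$ and the constraint (8), we have $S=\{x:r=0,\ h(x)=0\}$, and every run has the following properties:*

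(i) *$\nu^k\to\infty$;*

(ii) *if $I_\alpha(\theta)=\infty$, then $\sum[r^k]_+^{1+\alpha}=\infty$;*

(iii) *with $E_k=|u^k-u^{k-1}|^2+h(x^k)+|y^k|$, there are $c',C>0$ and $\delta_k\to0$ such that, for every $\bar u\in S\times\{0\}\times\{1\}$,*

$$|u^k-\bar u|^2-|u^{k-1}-\bar u|^2+c'E_k\le\delta_k,\tag{13}$$

$$|r^k-y^k|+|\mu^k-1+\partial_rh(x^k)|\le C\sqrt{E_k}.\tag{14}$$

*Proof.* The description of $S$ is immediate. For $\bar x\in S$, the left side of (9) is at least $\rho-r^k-h(\bar x+\rho e_1)$. Since $\nabla h(\bar x)=0$, the last term is $o(\rho)$. So Lemma 7 applies. It gives (i), and also

$$\sum_{k=1}^\infty\lambda_k[r^k-\rho/4]_+\ge\gamma\varphi(\rho)^2-R\qquad\text{for small }\rho.$$

Integrate this against $\rho^{\alpha-1}d\rho$ near $0$. The integral $\int_0^\infty[r-\rho/4]_+\rho^{\alpha-1}d\rho$ is a constant multiple of $[r]_+^{1+\alpha}$, so (ii) follows.

For $\bar x\in S$ we have

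$$B_k(\bar x,1)\ge h(x^k)-y^k+\tilde\nu^k\theta(d_k)=h(x^k)+|y^k|-\big(2d_k-\tilde\nu^k\theta(d_k)\big).$$

By (1), the last bracket is at most $2\epsilon$ as soon as $\tilde\nu^k\ge2\varphi(\epsilon)$. Thus (3) and (i) give (13). Finally, (14) follows from (A3), the first coordinate of (A2), and $|\tilde\mu^k-\mu^k|\le|u^k-u^{k-1}|$. ■

Below, $\chi(t)=\int_0^t\min\{1,[\tau]_+\}\,d\tau$. This function is convex, nondecreasing and $C^1$, with $0\le\chi'\le1$ and $[t-\frac12]_+\le\chi(t)\le[t]_+$.

**Proof of Theorem 6.** (i) The gradient of the norm $\|\cdot\|_p$ is bounded, and it is $\alpha$-Hölder outside any neighborhood of $0$. Since $H$ is constant near $0$, the regularity assertions follow.

We have $H(t)\ge t$ and $0\le H'\le1$. So $h(x)=H(\|x\|_p)-s$ is nonnegative, vanishes at $(0,1)$, and satisfies $\partial_sh\le0$. Hence Lemma 8 applies, and $s^k=s^{k-1}-\lambda_k\partial_sh(x^k)$ is nondecreasing.

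Suppose that $s^k\le\bar s$ for all $k$, where $\bar s>0$. Computing $\partial_sh$, we find

$$s^k-s^{k-1}\ge\underline\lambda\Big[1-\big(1+|r^k/\bar s|^p\big)^{-\alpha/p}\Big].$$

The right side must then be summable. This implies $\sum|r^k|^p<\infty$, contrary to Lemma 8(ii).

(ii) *Step 1: a family of objectives.* Let $F(t,s)=\chi(\chi(t-1)-1-s)$, which is convex. For measurable $\sigma:(0,1]\to\{-1,1\}$, define

$$g_\sigma(r,s)=\int_0^1F\big(r/\tau,\sigma(\tau)s\big)\,\tau^\alpha d\tau,\qquad h_\sigma=g_\sigma+\chi(|s|-1)+2\chi(r-1).$$

Then $f_\sigma=h_\sigma-r$ is convex and coercive, and $S=\{0\}\times[-1,1]$.

The partial derivatives of $F$ are bounded and Lipschitz. Differentiating under the integral, we see that $\nabla g_\sigma$ is bounded, that $\partial_sg_\sigma$ is Lipschitz, and that $\partial_rg_\sigma$ is Lipschitz in $s$, uniformly in $r$.

It remains to study $\partial_rg_\sigma$ as a function of $r$. The two functions $\partial_tF(\cdot,\pm s)$ are distribution functions of probability measures $m_\pm$ on $[1,\infty)$. For $r<r'$, Fubini's theorem gives

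$$0\le\partial_rg_\sigma(r',s)-\partial_rg_\sigma(r,s)\le\sum_\pm\int\!\!\int_0^1\mathbf 1_{\{r<t\tau\le r'\}}\tau^{\alpha-1}d\tau\,dm_\pm(t)\le\frac2\alpha(r'-r)^\alpha .$$

Hence $\nabla f_\sigma$ is $\alpha$-Hölder.

*Step 2: every run approaches $S$.* Let $D_k$ be the distance from $u^k$ to $S\times\{0\}\times\{1\}$. By (13), $D_k^2-D_{k-1}^2+c'E_k\le\delta_k$.

If $E_k$ is small, then so are $y^k$, $r^k$ and $[|s^k|-1]_+$, by (14). Since $\nabla h_\sigma=0$ on $S$, so is $\mu^k-1$, and therefore $D_k$ is small. Given $\epsilon>0$, there is thus $\eta>0$ such that, for all large $k$, either $D_k\le\epsilon$ or $D_k^2\le D_{k-1}^2-\eta$. It follows that $D_k\to0$. In particular, $r^k\to0$ and $s^k-s^{k-1}=-\lambda_k\partial_sh_\sigma(x^k)\to0$.

*Step 3: the sign of $\sigma$ near $0$ decides the drift.* Suppose that $\sigma=1$ on $(0,\bar\tau]$, and let $r\le\bar\tau$ and $s\le1$. We have

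$$-\partial_sg_\sigma(r,s)=\int_0^1\sigma(\tau)\,\chi'\big(\chi(r/\tau-1)-1-\sigma(\tau)s\big)\,\tau^\alpha d\tau .$$

The integrand vanishes where $\sigma(\tau)=-1$, and it equals $\tau^\alpha$ for $\tau\le r/5$. Hence

$$-\partial_sh_\sigma(r,s)\ge\tfrac1p[r/5]_+^p.$$

If $s^k\le1$ for all large $k$, then Step 2 and Lemma 8(ii) would give $s^k\to\infty$, which is absurd. So in every run $s^k>1$ infinitely often. By symmetry, if $\sigma=-1$ near $0$, then $s^k<-1$ infinitely often.

*Step 4: alternating the sign.* Put $\lambda^*=(2+l^2)^{-1/2}$. Let $Z_m$ be the set of pairs consisting of a starting point of norm at most $m$ with $\nu^0\ge0$ and a step sequence with values in $[\frac{\lambda^*}{m+1},\frac{m\lambda^*}{m+1}]$. This set is compact in the product topology, and each iterate is a continuous function on it. The data of any run belong to $Z_m$ for all large $m$.

If $\sigma=\sigma'$ on $(\bar\tau,1]$, then $\sup|\nabla f_\sigma-\nabla f_{\sigma'}|\le3\bar\tau^\alpha/\alpha$. The two resolvents in (A2) then differ by at most $\lambda_k$ times this amount. Each step of the algorithm is a Lipschitz map, because resolvents are nonexpansive and $\operatorname{prox}_{tP}(y)$ is $l$-Lipschitz in $t\ge0$. Thus, for equal data, the two $k$-th iterates differ by at most $C_k\bar\tau^\alpha$, with $C_k$ independent of the data.

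Start with $\sigma_1\equiv-1$ and $\tau_0=1$, and suppose that $\sigma_m$ equals $(-1)^m$ near $0$. By Step 3 and compactness, there is $K_m$ such that the runs for $f_{\sigma_m}$ satisfy

$$\min_{Z_m}\ \max_{m\le k\le K_m}(-1)^ms^k>1.\tag{15}$$

Choose $\tau_m\in(0,\tau_{m-1}/2)$ so small that (15) persists for every $\sigma$ that agrees with $\sigma_m$ on $(\tau_m,1]$. Let $\sigma_{m+1}$ equal $\sigma_m$ on $(\tau_m,1]$ and $(-1)^{m+1}$ on $(0,\tau_m]$.

The pointwise limit $\sigma$ of the $\sigma_m$ satisfies (15) for every $m$. In every run for $f_\sigma$, both $s^k>1$ and $s^k<-1$ therefore occur infinitely often. By Step 2, the set of cluster points of $(x^k)$ is $S$. ■

## 4. Further results for arbitrary nonexact penalties

Theorem 2 has no counterpart for Lipschitz operators or for objectives that are merely $C^1$, however close to exact the penalty may be.

**Theorem 9.** *Let $\theta'(0)=0$, and consider the constraint (8). There exist*

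(i) *a Lipschitz monotone operator $\mathcal M:\mathbf R^3\to\mathbf R^3$ for which $(\mathcal{VI})$ has a solution, and*

(ii) *a convex Lipschitz $C^1$ function $f:\mathbf R^2\to\mathbf R$ for which $(\mathcal P)$ has a solution,*

*such that, for either problem, $s^k\to+\infty$ in every run.*

*Proof.* (i) Choose $\rho_j\downarrow0$ with $\varphi(\rho_j)\ge2^j$, and put

$$G(\xi)=\sum_{j\ge1}2^{-j}[\xi-\rho_j/4]_+,\qquad Q=\{(\xi,\eta)\in\mathbf R^2:\eta\le-G(\xi)\}.$$

The set $Q$ is closed and convex and contains $0$. For $\rho>0$ we have $G(\rho)\le\rho$, and $G(\rho)=o(\rho)$ as $\rho\to0$. For $x=(r,z,s)$, let $(\xi,\eta)$ be the projection of $(z,s)$ onto $Q$, and define

$$\mathcal Mx=(z-1,\ \xi-r,\ \eta).$$

This operator is the sum of a constant, a skew linear map and a projection, so it is monotone and Lipschitz. Since $\mathcal M0=-e_1$, the origin solves $(\mathcal{VI})$. Along a run,

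$$z^k-z^{k-1}=\lambda_k(r^k-\xi^k),\qquad s^k-s^{k-1}=-\lambda_k\eta^k\ge\lambda_kG(\xi^k)\ge0.\tag{16}$$

Suppose that $(s^k)$ is bounded. The point $(\xi,\eta)$ is at least as close to $(z,s)$ as the point $(\rho,-G(\rho))\in Q$. Expanding the squared distances gives $\xi z+\eta s\ge\rho z-G(\rho)s-\rho^2$. Hence

$$\langle\mathcal Mx,x-\rho e_1\rangle=\rho-r-\rho z+\xi z+\eta s\ge\rho-r-G(\rho)s-\rho^2 .$$

So (9) holds with $\bar x=0$. By (10) and the first identity in (16),

$$\sum_{k=1}^\infty\lambda_k[\xi^k-\rho/4]_+\ge\gamma\varphi(\rho)^2-R-|z^0|\qquad\text{for small }\rho.$$

Taking $\rho=\rho_j$, we get $\sum_k\lambda_kG(\xi^k)\ge2^{-j}(\gamma4^j-R-|z^0|)$ for all large $j$. The series therefore diverges. By (16), this contradicts the boundedness of $(s^k)$.

(ii) By Theorem 6(i), we may assume that $I_\alpha(\theta)<\infty$ for all $\alpha\in(0,1]$. Put $b_j=10^{-j}$. For each $j$ there are arbitrarily small $t>0$ with

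$$\varphi(b_j^2t)\le(1+b_j/5)\,\varphi(t).$$

Otherwise, iterating the reverse inequality would bound $\varphi(t)$ below by a multiple of a negative power of $t$, and $I_\alpha(\theta)$ would be infinite for small $\alpha$.

We can thus choose $t_j\in(0,1]$ so that $\rho_j=b_j^2t_j$ decreases and

$$\varphi(t_j)\ge b_j^{-4},\qquad\varphi(\rho_j)\le(1+b_j/5)\,\varphi(t_j).\tag{17}$$

Define

$$h(r,s)=\sum_{j\ge1}b_j\rho_j\,\chi(r/\rho_j-s),\qquad f=h-r .$$

The differentiated series converge uniformly, so $h$ is convex, Lipschitz and $C^1$. Also $h\ge0=h(0,0)$ and $\partial_sh\le0$. Hence Lemma 8 applies and $(s^k)$ is nondecreasing.

Suppose that $s^k\le\bar s$ for all $k$. We first check that $(u^k)$ is bounded. Fix $\bar u$ as in (13). If $k$ is large and $|u^k-\bar u|>|u^{k-1}-\bar u|$, then $E_k\le1$, and by (14) the point $u^k$ lies in a fixed bounded set. This proves boundedness. Consequently $\nu^k-\nu^{k-1}$ and $\tilde\nu^k-\nu^{k-1}$ are at most some constant $C_0$.

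Fix a large $j$, and abbreviate $b=b_j$, $t=t_j$ and $V=\varphi(t)$. We shall apply (3) with $x=(t,b^{-2})$ and $\mu=1-b$. The first $j$ terms of $h(x)$ vanish, so $h(x)\le t\sum_{i>j}b_i=bt/9$. The $j$-th term alone gives

$$h(x^k)\ge br^k-b\rho_j\big(\bar s+\tfrac12\big)\ge br^k-\rho_j .$$

By (1) and (17), $(1-b)y^k\le\rho_j+(1-\frac45b)VP(y^k)$. Combining these bounds with $\rho_j=b^2t$ and $P(t)=t/V$, we obtain

$$B_k(x,1-b)\ge\Big(\tilde\nu^k-\big(1-\tfrac45b\big)V\Big)P(y^k)+t\Big(1-\frac b9-2b^2-\frac{\tilde\nu^k}V\Big).\tag{18}$$

Let $J$ be the set of indices $k$ such that

$$\big(1-\tfrac35b\big)V\le\nu^{k-1}\le\big(1-\tfrac25b\big)V.$$

The sequence $(\nu^k)$ increases to $+\infty$ by steps of at most $C_0$, and $bV\ge b^{-3}$ is large. So $J$ is a nonempty finite interval, and

$$\sum_{k\in J}\lambda_kP(y^k)\ge\frac{bV}5-C_0.$$

For $k\in J$ we have $(1-\frac35b)V\le\tilde\nu^k\le(1-\frac15b)V$. Since $b/5\ge b/9+2b^2$ for $j\ge2$, inequality (18) gives $B_k(x,1-b)\ge\frac{bV}5P(y^k)$. Summing (3) over $J$, we find

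$$\frac{2bV}5\Big(\frac{bV}5-C_0\Big)\le\sup_k\big|u^k-(x,t,1-b)\big|^2=O(b^{-4}).$$

The left side is at least of order $b^{-6}$. Letting $j\to\infty$ gives a contradiction. ■

## References

[1] R. Andrews, J. Carpentier, A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.

[2] H. Attouch, R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* **128** (1996), 519–540.

[3] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations* **248** (2010), 1315–1344.

[4] H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.* **21** (2011), 149–173.

[5] J.-B. Baillon, R. Cominetti, A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming, *J. Funct. Anal.* **187** (2001), 263–273.

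[6] D. P. Bertsekas, Necessary and sufficient conditions for a penalty method to be exact, *Math. Programming* **9** (1975), 87–99.

[7] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Programming* **195** (2022), 553–603.

[8] G. Chen, M. Teboulle, A proximal-based decomposition method for convex minimization problems, *Math. Programming* **64** (1994), 81–101.

[9] A. De Marchi, T. Hoheisel, P. Mehlitz, Augmented Lagrangian methods for fully convex composite optimization, arXiv:2511.07117.

[10] M. V. Dolgopolik, A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods, arXiv:2412.14269.

[11] P. Frankel, J. Peypouquet, Lagrangian-penalization algorithm for constrained optimization and variational inequalities, *Set-Valued Var. Anal.* **20** (2012), 169–185.

[12] J. C. Gilbert, C. C. Gonzaga, E. Karas, Examples of ill-behaved central paths in convex optimization, *Math. Programming* **103** (2005), 63–94.

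[13] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[14] E. K. Ryu, Y. Liu, W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, *Comput. Optim. Appl.* **74** (2019), 747–778.

[15] Essential multiplier methods for degenerate convex constraint representations, preprint, arXiv:2612.42148.
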